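# THE BEST CONVERGENCE EXPONENT OF ADAPTIVE TRUST REGION METHODS FOR CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the adaptive trust region methods of Shi, Zhang and Shen can be made by choosing their model matrices and auxiliary directions. The objective is convex, with a bounded level set and a Lipschitz continuous derivative of order $p\ge2$. The angle and acceptance parameters are fixed, and derivatives are evaluated only at accepted iterates. When the dimension is large compared with the number of function evaluations, no deterministic or randomized choice has worst-case error $O(k^{-3p/2-\delta})$ for any $\delta>0$. An explicit choice, which uses the problem constants, attains $k^{-3p/2}$ up to logarithmic factors. For Lipschitz Hessians the best exponent is therefore $3$, whereas unrestricted second-order methods reach $7/2$.

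**Keywords.** Adaptive trust region method, convex optimization, strong descent, convergence rate, lower bound.

## 1. Introduction

Trust region methods are among the most reliable second-order methods, and much effort has gone into the choice of their radius and their model. This paper asks how much such choices can achieve.

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is smooth and convex. Our notation is as follows:

- $x_k$ is the $k$-th accepted iterate, and $d_k=x_{k+1}-x_k$;
- $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$ and $f^*=\min f$;
- $\|\cdot\|$ is the Euclidean norm or the induced norm of a multilinear form;
- $w_+=\max\{w,0\}$.

A trust region method obtains its trial steps from the subproblem
$$\min\ m_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\alpha_k.\tag{2}$$
Sartenaer [19] and Zhang, Zhang and Liao [22] computed the radius from local information. Shi, Zhang and Shen [20] introduced the general rule
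$$\alpha_k=-c^{\,j}\frac{g_k^Tq_k}{q_k^T\hat B_kq_k}\|q_k\|,\qquad j=0,1,2,\dots\tag{3}$$
Here $0<c<1$, and $\hat B_k$ is $B_k$ plus a nonnegative multiple of the identity that makes the denominator positive. The direction $q_k$ satisfies
$$-g_k^Tq_k\ge\tau\|g_k\|\,\|q_k\|\tag{4}$$
for a fixed $\tau\in(0,1]$. They proved global convergence for bounded $B_k$ and fast local convergence for Newton-type choices. They left other choices of $B_k$ and $q_k$ for future research.

Suppose that $\nabla^pf$ is Lipschitz continuous. The best rate of unrestricted methods is then $k^{-(3p+1)/2}$. It is attained in [4, 13, 15], and lower bounds are proved in [2] and, for randomized methods, in [6]. For $p=2$, a trust region method with rate $k^{-2}$ is given in [8]. The faster trust region schemes of [10], like accelerated cubic regularization [17], evaluate derivatives at extrapolated points that need not pass a descent test. Lower bounds for restricted classes are known for radius updates on nonconvex problems [9] and for gradient descent with predetermined stepsizes [7, 14]. They do not cover (2)–(4) with free $B_k$.

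We show that the best exponent of the class (2)–(4) is $3p/2$ for every $p\ge2$, when derivatives are evaluated only at accepted iterates.

- With $q_k=-g_k$ and suitable bounded positive definite $B_k$, the error is $O(k^{-3p/2})$ up to logarithms (Theorem 3.4). The construction uses the Lipschitz constant and a bound on the diameter of the level set.
- In high dimension, no choice improves the exponent (Theorem 4.1). The method may be randomized, may use derivatives of all orders, and may evaluate $f$ at any prescribed number of additional points.

The lower bound applies to every method satisfying the strong descent condition of Absil, Mahony and Andrews [1].

Several tools are borrowed. The algorithm uses the convex Taylor model of [18], aggregation of tangent planes from bundle methods [11], and proximal steps in the spirit of [15]. The exponent $2/3$ in our counts also occurs for ball oracles [5]. Hidden coordinates, random rotations and smoothed maxima are standard in lower bounds [3, 6, 16]. The new ingredients are a recursive objective that charges for long steps at every scale while keeping its higher derivatives small, and an extrapolation procedure whose cost is insensitive to large Hessians.

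Section 2 presents the algorithms. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats strongly convex problems, and Section 6 concludes.

## 2. Algorithms and some properties

We fix an integer $p\ge2$ and make two assumptions.

**(H1).** The function $f$ is convex, $\nabla^pf$ is $L$-Lipschitz on $\mathbb R^n$, and the level set $\{f\le f_0\}$ has diameter at most $D$. We write $\Gamma$ for the maximum of $\|g\|$ on this set.

**(H2).** The method, which may be randomized, learns about $f$ only from values at points of its choice and from derivatives at its accepted iterates. The iterates count as evaluation points.

For a solution $d$ of (2), put $\mathrm{Pred}=-m_k(d)$ and $\mathrm{Ared}=f_k-f(x_k+d)$. With zero stopping tolerance, the method of [20] reads as follows.

**Algorithm (A).**

*Step 0.* Fix $c,\eta\in(0,1)$, $\tau\in(0,1]$ and $x_0$. Put $k:=0$.

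*Step 1.* Stop if $g_k=0$. Otherwise choose a symmetric $B_k$ and a nonzero $q_k$ satisfying (4).

*Step 2.* Solve (2)–(3) for $j=0,1,\dots$ until $\mathrm{Ared}\ge\eta\,\mathrm{Pred}$.

*Step 3.* Put $x_{k+1}=x_k+d$, increase $k$ and return to Step 1.

We call $d$ a *$\sigma$-strong descent step* at $x$ if
$$f(x)-f(x+d)\ge\sigma\|g(x)\|\,\|d\|.\tag{5}$$
This condition is invariant under rescaling of $x$ and of $f$. The first lemma is implicit in [20, Lemma 2.4].

**Lemma 2.1.** *Every step of Algorithm (A) satisfies (5) with $\sigma=\eta\tau/2$.*

*Proof.* The point $\alpha_kq_k/\|q_k\|$ is feasible in (2), and $B_k\preceq\hat B_k$. Hence
$$\mathrm{Pred}\ge\Big(1-\frac{c^j}2\Big)\alpha_k\frac{-g_k^Tq_k}{\|q_k\|}\ge\frac\tau2\|g_k\|\,\|d_k\|.\qquad\square$$

**Lemma 2.2.** *Let $f$ be convex, let $g_k\ne0$, and let $d\neq0$ be a $0.99$-strong descent step at $x_k$. From $g_k$ and $d$ one can compute $B_k\succ0$ with $\|B_k\|\le2\|g_k\|/\|d\|$ such that Algorithm (A) with $q_k=-g_k$ produces and accepts $d$ at its first trial.*

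*Proof.* Rescale so that $\|g_k\|=\|d\|=1$. By convexity, the angle $\varphi$ between $d$ and $-g_k$ has $\cos\varphi\ge0.99$. If $\varphi=0$, take $B_k=I$. Otherwise write $-g_k=\cos\varphi\,d+\sin\varphi\,e$ with a unit vector $e\perp d$. Let $B_k$ be the identity on $\{d,e\}^\perp$, and let its matrix in the basis $d,e$ be
$$\begin{pmatrix}b&\sin\varphi\\ \sin\varphi&1\end{pmatrix},\qquad b=1-\frac{2\sin^2\varphi}{\cos\varphi}\in[0.95,1].$$
The eigenvalues lie in $[0.8,1.2]$ and $g_k^TB_kg_k=1$, so the first radius is $1$. Moreover, $(B_k+(\cos\varphi-b)I)d=-g_k$ and $\cos\varphi-b\ge0$. Thus $d$ is the unique solution of (2). Finally, $\mathrm{Pred}=\cos\varphi-b/2<0.99\le\mathrm{Ared}$. $\square$

It therefore suffices to design a fast method with $0.99$-strong descent steps. Let $\theta>0$ be sufficiently small, depending only on $p$, and put
$$K=8\cdot6^p,\qquad\omega=\theta^3,\qquad\lambda=\frac{\omega}{6(p+2)2^p}.$$

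The method works in *phases*. For a phase that starts with gradient norm $\gamma$, define
$$\rho=(\lambda\gamma/L)^{1/p},\qquad V=\max\{2,(D/\rho)^{1/3}\},\qquad P=72V^2.\tag{6}$$
Within the phase we measure lengths in units of $\rho$ and values in units of $\gamma\rho$. The starting gradient then has norm $1$, the derivative $\nabla^pf$ is $\lambda$-Lipschitz, and the starting error is at most $D/\rho\le V^3$.

At an iterate $y$, let $\Omega(d)$ be the Taylor polynomial of degree $p$ of $f(y+d)$, plus $\lambda\|d\|^{p+1}$. The Hessian of the polynomial is at least $-\lambda\|d\|^{p-1}I$, so $\Omega$ is convex. Taylor's formula also gives $\Omega(d)\ge f(y+d)$ and
$$\|\nabla\Omega(d)-g(y+d)\|\le\omega/6\qquad(\|d\|\le2).\tag{7}$$

For a vector $\zeta$ and $s>0$, let $d(s)$ minimize $\Omega(d)+\zeta^Td+\|d\|^2/(2s)$, and put $d(0)=0$. The vector $b(s)=\nabla\Omega(d(s))+\zeta$ is continuous in $s$, and $d(s)=-s\,b(s)$. Convexity of $\Omega$ yields
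$$\|b(s)\|\le\|b(0)\|,\qquad f(y)-f(y+d(s))\ge(\|b(s)\|-\|\zeta\|)\,\|d(s)\|.\tag{8}$$

Below, $y$ is the current iterate, and each move of $y$ is one iteration.

**Algorithm (B).**

*Step 0 (new phase).* Stop if $g(y)=0$. Otherwise choose the units by (6) and put $u:=g(y)$.

*Step 1 (new sweep).* Put $x:=y$, $t:=0$ and $\phi(\cdot):=f(\cdot)-f(x)-u^T(\cdot-x)$.

*Step 2.* While $\|g(y)\|>1+4\theta$, take $\zeta=0$ and move by $d(s)$. Here $s$ is the least number with $\|b(s)\|=(1-\theta)\|g(y)\|$ or $\|d(s)\|=1$.

*Step 3.* Take $\zeta=y-x+tu$ and move by $d(s)$. Here $s$ is the least number in $[0,1]$ with $\|b(s)\|=1-3\theta$, or $s=1$ if there is none. Put $t:=t+1$ and $r:=g(y)-u$.

*Step 4.* If $\phi(y)+\|r\|^2\ge\omega$, put $u:=u+4tr/P$ and go to Step 1. Otherwise call $y$ a *station* with index $t$, and go to Step 1 if $t\ge V$.

*Step 5.* Find the largest $h\in\{1,2,4,\dots\}$ with $h\le t$ and $\phi(y+h(y-x)/t)\le K\omega$. If there is one, move by $h(y-x)/t$ and put $t:=t+h$. Go to Step 2.

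Two tests are made immediately after every move. If $\|g(y)\|\le1-\theta$, go to Step 0. Otherwise, if $\phi(y)\le-\omega$, go to Step 1.

**Remark 2.3.** The matrices supplied by Lemma 2.2 are computed from the derivatives of $f$, but they are not Hessian approximations. As usual in oracle complexity, we do not count the work of minimizing known convex models.

## 3. Global convergence

In this section (H1) holds, and the constants in $O(\cdot)$ depend only on $p$.

**Lemma 3.1.** *Consider a sweep with $\|u\|\le1+\theta$.*

1. *Every move is a $0.99$-strong descent step.*
2. *A move in Step 2 either has length $1$ and ends the sweep, or multiplies the gradient norm by at most $1-\theta/2$.*
3. *At Step 4 we have $1\le t\le3V$, $\|r\|\le3$ and $\|y-x+tu+r\|\le\omega/6$.*
4. *At a station,*
$$|\phi(y)|\le\omega,\quad\|r\|\le\sqrt{2\omega},\quad\|y-x+tu\|\le\tfrac32\sqrt\omega,\quad\|u\|\ge1-2\theta.\tag{9}$$

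*Proof.* We prove at the same time that, on entering Step 2,
$$\phi(y)\le K\omega,\qquad\|y-x+tu\|\le3\sqrt\omega,\qquad t\le2V.\tag{10}$$
This holds at the start of the sweep.

By (8), a move $d$ in Step 2 satisfies (5) with $\sigma=1-\theta$ and lowers $f$ by at least $(1+2\theta)\|d\|$. It therefore lowers $\phi$ by at least $\theta\|d\|$. If $\|d\|=1$, then $\phi$ falls below $-\omega$. Otherwise (7) gives the stated reduction of the gradient. This proves assertion 2.

If Step 3 is reached, the preceding moves in Step 2 have total length at most $(K+1)\omega/\theta$. Hence $\|\zeta\|\le\theta$ and $1-2\theta<\|b(0)\|\le1+5\theta$. By (8), the move in Step 3 has length at most $2$ and satisfies (5) with $\sigma=(1-4\theta)/(1+4\theta)$.

If $\|b(s)\|=1-3\theta$, then (7) shows that the phase ends. Otherwise $s=1$, and the new point is $x-tu-\nabla\Omega(d(1))$, with the old value of $t$. Assertion 3 follows from (7) and (8).

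At a station we have $\phi(y)>-\omega$, $\phi(y)+\|r\|^2<\omega$ and $\|g(y)\|>1-\theta$. Together with assertion 3, these inequalities give (9).

A move in Step 5 has the form $d=h(-u+\xi)$ with $\|\xi\|\le\theta$ and $h\ge1$. Thus
$$f(y)-f(y+d)\ge-u^Td-(K+1)\omega\ge(1-6\theta)h,$$
while $\|g(y)\|\|d\|\le(1+2\theta)^2h$. This completes assertion 1. Step 5 at most doubles $t$ and $y-x+tu$, so (10) holds again. $\square$

**Lemma 3.2.** *A sweep with $\|u\|\le1+\theta$ contains $O(\log V)$ stations.*

*Proof.* Let $y^*$ be its last station, with index $t^*$, and let $y$ be an earlier one, with index $t$. Put $w=x+(t/t^*)(y^*-x)$. Convexity and (9) give $\phi(w)\le\omega$ and $\|w-y\|\le3\sqrt\omega$. On the segment $[y,w]$ we therefore have
$$-6\omega\le\phi(y)-\|r\|\,\|w-y\|\le\phi\le\omega.$$

The function $a\mapsto\phi(y+a(w-y))$ differs by at most $\omega$ on $[-1,1]$ from its Taylor polynomial of degree $p$ at $0$. This polynomial is bounded by $7\omega$ on $[0,1]$. By the extremal property of Chebyshev polynomials, it is bounded by $7\cdot6^p\omega$ at $-1$. Hence $\phi(2y-w)\le K\omega$.

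Put $\bar t=2tt^*/(t+t^*)$. Then
$$x+\frac{\bar t}{t}(y-x)=\frac{t^*}{t+t^*}(2y-w)+\frac{t}{t+t^*}y^*.$$
By convexity, every $h\in[0,\bar t-t]$ passes both tests in Step 5. Also $\bar t-t\ge\frac13\min\{t,t^*-t\}$. The next station thus has index at least
$$t+\max\{1,\tfrac16\min\{t,t^*-t\}\}.$$
Since $t^*\le3V$, the claim follows. $\square$

**Lemma 3.3.** *Every sweep has $\|u\|\le1+\theta$, and a phase contains $O(V^2)$ sweeps.*

*Proof.* We attach to $u$ an affine minorant $\ell\le f$ with gradient $u$. Initially $\ell$ is the tangent plane at the start of the phase. When Step 4 changes $u$, we average $\ell$ with the tangent plane at $y$, giving the latter the weight $4t/P\le1$. At the start of each sweep put
$$\Phi=f(x)-\ell(x)+\frac P2\|u\|^2.$$
Initially $\Phi=P/2$. A sweep with $\|u\|\le1+\theta$ that does not end the phase can finish in three ways.

If it finishes with $\phi(y)\le-\omega$, then $\Phi$ decreases by at least $\omega$.

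Suppose that it finishes with a change of $u$, and put $S=\phi(y)+\|r\|^2\ge\omega$. Convexity and Lemma 3.1 give
$$\phi(y)\le r^T(y-x)\le-t\,r^Tu-\|r\|^2+\omega/2.$$
Hence $t\,r^Tu\le-S/2$, and the change of $\Phi$ is at most
$$\phi(y)+4t\,r^Tu+\frac{8t^2}P\|r\|^2\le-S\le-\omega.$$

If it finishes at a station with $t\ge V$, then (9) shows that $\Phi$ increases by at most $\omega$ and $f$ decreases by at least $V/2$. This happens at most $2V^2$ times.

By induction, $\Phi\le P/2+2V^2\omega$ throughout the phase, which implies $\|u\|\le1+\theta$. Since $\Phi\ge0$, there are at most $P/(2\omega)+2V^2$ sweeps of the first two kinds. $\square$

**Theorem 3.4.** *Assume (H1), with $L$ and $D$ known. For any $c,\eta,\tau$, Algorithm (B) is an instance of Algorithm (A) with $q_k=-g_k$ and bounded positive definite $B_k$. It satisfies (H2), using derivatives up to order $p$. It reaches $f_k-f^*\le\varepsilon$ within*
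$$O\Big(\Theta^2\Big[\Theta+\Big(\frac{LD^{p+1}}\varepsilon\Big)^{2/(3p)}\Big]\Big),\qquad\Theta=\log\Big(2+\frac{\Gamma D+LD^{p+1}}\varepsilon\Big),$$
*iterations and function evaluations.*

*Proof.* Lemmas 2.2, 3.1 and 3.3 show that Algorithm (B) is an instance of Algorithm (A). Condition (H2) is clear from its description.

We return to the original units. The error is at most $\gamma D$ throughout a phase, so only phases with $\gamma>\varepsilon/D$ need to be counted. The values of $\gamma$ decrease geometrically. There are therefore $O(\Theta)$ such phases, and (6) gives
$$\sum V^2=O\big(\Theta+(LD^{p+1}/\varepsilon)^{2/(3p)}\big).$$
By Lemma 3.2, each sweep passes through Steps 2–5 at most $O(\Theta)$ times. By Lemma 3.1, each pass takes $O(\Theta)$ moves and evaluations. Lemma 3.3 now gives the bound.

To bound $B_k$, we must bound $\|g_k\|/\|d_k\|$. Let $L_1$ bound the Hessian on the level set. The proof of Lemma 3.1 shows that a move shorter than $\rho/2$ changes the gradient by at least $\theta\|g_k\|/2$. For such a move the ratio is at most $2L_1/\theta$. For any other move, the inequality $\|g_k\|^2\le2L_1(f_k-f^*)$ bounds the ratio by $2\sqrt{2L_1\gamma D}/\rho$. This is a fixed multiple of $\gamma^{1/2-1/p}$, which is bounded because $p\ge2$. $\square$

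## 4. Lower bound on the convergence rate

**Theorem 4.1.** *Fix $p\ge2$, $\sigma\in(0,1)$ and $\delta>0$. For every sufficiently large $k$ there is a constant $C$ with the following property.*

*Let $L,D>0$, $m\ge1$ and $n\ge Cm$. Consider a method on $\mathbb R^n$ that satisfies (H2) and takes $\sigma$-strong descent steps from $x_0=0$. There is a strongly convex $C^\infty$ function satisfying (H1), with $\Gamma\le LD^p$, on which the following holds with probability at least $1/2$. Either the method needs more than $m$ function evaluations to produce $x_k$, or*
$$f_k-f^*\ge LD^{p+1}k^{-3p/2-\delta}.$$

By Lemma 2.1, the theorem covers Algorithm (A) with every rule for $B_k$ and $q_k$ that obeys (H2). The matrices may be indefinite or unbounded.

The construction works as follows. The objective decreases with unit slope along a valley of length $R$. An advance of length $t$ activates a hidden copy of the same problem, of length about $t^{3/2}R^{-1/2}$. Until that copy is solved, the gradient is large and (5) prevents another long step. If a valley of length $R'$ costs $R'^{2/3}$ iterations, the total cost is $(R/t)(t^{3/2}R^{-1/2})^{2/3}=R^{2/3}$ for every $t$.

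### 4.1. Ramps and runs

A *ramp* is a convex $C^\infty$ function $F$ with $F(0)=0$ for which there is a vector $v$ such that
$$\|v\|\le2,\qquad F(z+av)\le F(z)-a\quad\text{for all }z\text{ and all }a\ge0.\tag{11}$$

Fix a large integer $N$. Coordinate $i$ is *visible* at a pair $(z,h)$ if $h\le F(z)+1$ and $\partial_iF$ is not identically zero on the ball of radius $N^{-2}$ about $z$.

A *$(\sigma,\kappa,R)$-run of length $T$* is a sequence $(z_k,h_k)$, $0\le k\le T$, with the following properties.

**(R1)** We have $z_0=0$, $h_0\le1$ and $h_k\ge F(z_k)-1$. The index $T$ is the first one with $h_T\le-R$.

**(R2)** A coordinate of $z_k$ is zero unless it was visible at an earlier pair.

**(R3)** For $k<T$, with $\rho_k=\operatorname{dist}(z_k,\{F\le h_k-1\})$,
$$\sigma\|z_{k+1}-z_k\|\le(\rho_k+N^{-\kappa})(h_k-h_{k+1}).$$

In particular, $h_k$ is nonincreasing. We allow $h_k$ to lie far above $F(z_k)$ because $F$ will be one term of a larger maximum.

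**Proposition 4.2.** *Let $J\ge3$ be an integer and let $\sigma,\kappa\in(0,1)$. For all sufficiently large $N$ and all $R\in[2,N^J]$, there is a ramp with*
$$\|\nabla^jF\|\le N^{(1+\kappa)j}\qquad(1\le j\le p+1)\tag{12}$$
*whose $(\sigma,\kappa,R)$-runs all have length at least $R^{2/3}N^{-2-\kappa}$.*

We prove this by induction on $J$. For $R\le N^3$ take $F(s)=-s$, since every run has length at least $1$. Now let $N^3<R\le N^J$. All estimates below hold for $N$ large in terms of $p,J,\sigma,\kappa$.

### 4.2. Construction of the ramp

Put
$$Q=\lceil N^{\kappa/40}\rceil,\quad M=\lceil40J/\kappa\rceil+1,\quad G=Q^{1/(66M)},\quad\Lambda=Q^4,\quad\kappa'=\frac\kappa{6000M}.$$
Then $G\ge N^{2\kappa'}$ and $Q^{M-1}\ge R$.

The *scales* are the numbers $t=R^{1/3}NQ^r\le R/N$ with $r=0,1,\dots$. There are at most $M$ of them. For each scale put
$$R_t=\frac{t^{3/2}}{8\sqrt{MR}}\in[N,N^{J-1}].$$
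Let $F_t$, with vector $v_t$, be the ramp given by the induction hypothesis for $(\sigma/4,\kappa',R_t)$.

The variables of the new ramp are a scalar $s$, scalars $\nu_1,\dots,\nu_{2N}$, and one argument $z^b$ of $F_t$ for each *block* $b=(t,i)$, $1\le i\le2R/t$. We have
$$R_t/t\le N^{-1/2},\qquad\sum_b(R_t/t)^2\le1/32.\tag{13}$$
For $b=(t,i)$ with $t=R^{1/3}NQ^r$, define
$$a_b=s/t-i,\qquad A_b=Q^2G^{66r+(i\bmod66)},\qquad u_b=F_t(z^b)+R_ta_b,$$
$$w_{b,l}=u_b+R_t\Big(\frac{M+l}{2M}\sqrt{1+a_b^2}-16\Big),\qquad0\le l\le M.$$
Thus $Q^2\le A_b\le Q^3/G$, and
$$a_b\le7\quad\Longrightarrow\quad w_{b,l}\le F_t(z^b)-R_t.\tag{14}$$
A block is *live* if $|a_b|<33$. At any point, the live blocks have distinct weights $A_b$.

For each scale and each level $l$, divide the blocks into consecutive *groups* of $Q^l$ blocks, starting from $i=1$. The last group may be smaller, and level $M$ has only one group. For a group $I$ of level $l$, put
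$$W_I=\Big(\sum_{b\in I}(w_{b,l})_+^2\Big)^{1/2}-Q^l.$$
Finally, define the convex function
$$E(z)=\max\Big\{0,\ \max_bA_bu_b,\ \max_I\Lambda W_I,\ \max_{j\le2N}\Lambda\Big(s-\frac{jR}N-N\nu_j\Big)\Big\}.\tag{15}$$
We call the last terms *walls*. Note that $E(0)=0$.

The group terms prevent a method from obtaining a small gradient by balancing many old blocks. A single term $\|w_+\|$ would also prevent this, but the distance to an orthant resists dimension-free smoothing beyond first order (see [21]). The offsets $Q^l$ remove that obstacle, and the hierarchy of levels compensates for the offsets.

**Lemma 4.3.** *There is a ramp $F$ satisfying (12) and*
$$|F(z)+s-E(z)|\le1.\tag{16}$$
*Moreover:*

1. *$\partial F/\partial\nu_j=0$ wherever the $j$-th wall is below $-1$.*
2. *Suppose that $w_{b,l}(z)<-1$ for all $l$, and that a partial derivative of $F$ in block $b$ is nonzero at $z$. Then the corresponding partial derivative of $F_t$ is nonzero at $z^b$, and $A_bu_b\ge F(z)+s-1$.*

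*Proof.* Put $\beta=Q^{-5}$. Fix a convex $C^\infty$ function $\psi_0$ equal to $w_+$ for $|w|\ge1$, and put $\psi(w)=\beta\psi_0(w/\beta)$. Replace $W_I$ by the smooth convex function
$$\tilde W_I=\psi\big(\|(\psi(w_{b,l}))_{b\in I}\|-Q^l\big).$$
Since $0\le\psi(w)^2-w_+^2\le\beta^2$ and $|I|\le Q^l$, we have
$$(W_I)_+\le\tilde W_I\le(W_I)_++2\beta.$$

Next evaluate the maximum (15) on a binary tree of depth $d=O(\log N)$, replacing $\max\{x,y\}$ by $y+\psi(x-y)$. This operation is convex and nondecreasing, and it exceeds the maximum by at most $\beta$. If its derivative in one argument is nonzero, then that argument is within $\beta$ of its value.

The result $\tilde E$ is smooth and convex, and $E\le\tilde E\le E+1$. A term contributes to $\nabla\tilde E$ only if it is at least $\tilde E-d\beta>\tilde E-1$. Put $F=-s+\tilde E-\tilde E(0)$. This gives (16) and assertions 1 and 2.

Let $v$ have $s$-component $1$, block components $(2R_t/t)v_t$, and wall components $1/N$. No $u_b$, $w_{b,l}$ or wall increases along $v$. By (13), $\|v\|^2\le1+1/2+2/N$. Hence (11) holds.

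To prove (12), differentiate along a line at unit speed. Put $B=N^{1+\kappa'}$, and let $C$ denote constants depending only on $p$. For $1\le j\le p+1$,
$$|w_{b,l}^{(j)}|\le CB^j\xi_b,\qquad\xi_b=\|\dot z^b\|+R_t/t,\qquad\sum_b\xi_b^2\le4.$$
The vector $(\psi(w_{b,l}))_{b\in I}$ thus has $j$-th derivative of norm at most $C(B/\beta)^j$. The function $y\mapsto\psi(\|y\|-Q^l)$ vanishes for $\|y\|\le1/2$, so its $j$-th derivative is bounded by $C\beta^{1-j}$ in every dimension. By the chain rule, every leaf of the tree has $j$-th derivative bounded by $H^j$, where $H=CB/\beta^3$.

At a node with inputs $x,y$, the $j$-th derivative is a convex combination of $x^{(j)}$ and $y^{(j)}$, plus a bounded number of terms
$$\psi^{(i)}(x-y)\,(x-y)^{(j_1)}\cdots(x-y)^{(j_i)},\qquad i\ge2,\quad j_1+\dots+j_i=j.$$
Induction on $j$ bounds these terms by $CH^jd^{j-2}\beta^{1-j}$, and hence bounds the $j$-th derivative at every node by $CH^j(d/\beta)^{j-1}$. Since $CHd/\beta=O(N^{1+\kappa'}Q^{20}\log N)$, inequality (12) follows. $\square$

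**Lemma 4.4.** *Let $E(z)\le e$ and $Q^2\le A\le Q^3$. There is a point $\bar z$ with the same $s$ and with $\|\bar z-z\|\le5e/A$ such that:*

1. *all terms of (15) are nonpositive at $\bar z$, except that live blocks with $A_b<A$ satisfy only $u_b\le17R_t$;*
2. *a block is unchanged if $A_b<A$ and $w_{b,l}(z)\le0$ for all $l$.*

*Proof.* Call a group of level $l$ *current* if $l=M$ or if it contains a block with $|a_b|<Q^l$. There are at most $3M(M+1)$ current groups.

Suppose that a group $I$ is not current and $W_I>0$. Then $w_{b,l}>0$ for some $b\in I$, and
$$w_{b,l+1}>R_tQ^l/(2M)\ge Q^{l+1}.$$
Hence the group of level $l+1$ containing $I$ also has a positive value. It follows that all $W_I$ are nonpositive as soon as the current ones are.

We make three kinds of displacement, all computed at $z$. By (11), none of them increases any term.

- For each current group with $W_I>0$, move each $b\in I$ by $(w_{b,l})_+\frac{W_I}{W_I+Q^l}v_t$. This makes $W_I\le0$ and has length at most $2e/\Lambda$.
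- Increase every $\nu_j$ by $e/(\Lambda N)$. This makes the walls nonpositive and has length at most $e/\Lambda$.
- Move each live block with $A_b\ge A$ by $(e/A_b)v_t$. This makes $u_b\le0$. The weights involved are distinct terms of a geometric progression with ratio $G$, so the total length is at most $4e/A$.

Since $\Lambda\ge QA$, the whole displacement has length at most $5e/A$. At the new point, the groups of level $0$ give $w_{b,0}\le1$, that is,
$$u_b\le1+R_t\big(16-\tfrac12\sqrt{1+a_b^2}\big).$$
This is at most $17R_t$, and it is nonpositive if $b$ is not live. $\square$

### 4.3. The length of a run

*Proof of Proposition 4.2.* Consider a run for $F$, and put $e_k=h_k+s_k$. By (R1) and (16),
$$0\le E(z_k)\le e_k+2.\tag{17}$$
Suppose that $y$ has $s$-coordinate $s_k$ and that $E(y)\le e_k-a$ for some $a\ge2$. Then $F(y)\le h_k+1-a$ and $F(z_k)\le h_k+1$, so convexity gives
$$\rho_k\le2\|y-z_k\|/a.\tag{18}$$

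**Part 1: excursions.** Call $k$ *low* if $e_k\le2$. The index $0$ is low. If $k<T$ is not low, apply Lemma 4.4 with $A=Q^2$ and use (18) with $a=e_k$. This gives $\rho_k\le20/Q^2$. By (R3),
$$20Q\,\|z_{k+1}-z_k\|\le h_k-h_{k+1}.\tag{19}$$

Cut $[0,T]$ at the low indices into *excursions* $[k,k']$. The *drop* of an excursion is $\Delta=h_k-h_{k'}$. By (19),
$$|s_j-s_{k'}|\le\Delta/(20Q)\qquad(k<j\le k').\tag{20}$$
For low $k$, put $o_k=(\max_{j\le k}s_j+h_k-2)_+$. Then $o_0=0$. If $k'$ is also low, (20) gives
$$o_{k'}\le\max\{o_k-\Delta,\ \Delta/(20Q)\}.\tag{21}$$

**Part 2: every drop is at most $5R/N$.** Put $\ell=R/N$ and assume inductively that $o_k\le\ell$. Consider the wall whose threshold $\bar s=j\ell$ lies in $[2\ell-h_k,\,3\ell-h_k)$.

Up to time $k$, the coordinate $s$ is at most $\bar s-\ell+2$. Lemma 4.3 and (R2) show, by induction in time, that $\nu_j$ is not visible up to time $k$ and is still zero at time $k+1$. Hence (17) gives
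$$\Lambda(s_{k+1}-\bar s)\le h_k+s_{k+1}+2\le(s_{k+1}-\bar s)+3\ell+2.$$
Thus $s_{k+1}\le\bar s+\ell$. By (17) and (20),
$$\Delta\le h_k+s_{k'}+2\le4\ell+2+\Delta/(20Q).$$
Therefore $\Delta\le5\ell$, and (21) continues the induction.

**Part 3: good excursions.** Discard the last excursion. The remaining drops sum to at least $R-1-5\ell\ge R/2$. Call a remaining excursion *good* if $o_k\le\Delta/4$.

By (21), the quantity $o$ increases by at most $\Delta/8$ in a good excursion, and it decreases by at least $\Delta/8$ in any other. It starts at zero and stays nonnegative. The good drops therefore sum to at least $R/4$.

We shall show that every good excursion satisfies
$$k'-k\ge\frac{\Delta\,N^{-2-\kappa'}}{80\,Q\,(MR)^{1/3}}.\tag{22}$$
Summing (22) proves the proposition. The inequality is trivial if $\Delta<20R^{1/3}N$, so assume the contrary.

**Part 4: a hidden block.** Let $t$ be the largest scale not exceeding $\Delta/20$. By Part 2, $t>\Delta/(20Q)$. Goodness gives
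$$s_j\le s_{k'}+4-\tfrac34\Delta\le s_{k'}+4-15t\qquad(j\le k).$$
Since $s_0=0$ and $s_{k'}\le R+2$, there is a block $b=(t,i)$ with $a_b(s_{k'})\in[4,5)$. Using (20), we obtain
$$a_b(s_j)\le-9\quad(j\le k),\qquad3\le a_b(s_j)\le6\quad(k<j\le k').$$

Write $A=A_b$ and define
$$h'_j=e_j/A-R_t\,a_b(s_j).$$
By (17), $h'_j\ge F_t(z^b_j)-1$. Let $j_0$ be the first index with $h'_j\le1$, and let $j_1$ be the first with $h'_j\le-R_t$. The bounds on $a_b$ give $k<j_0\le j_1\le k'$. For $k<j<k'$, inequalities (13) and (19) yield
$$h'_j-h'_{j+1}=\frac{h_j-h_{j+1}}A+\Big(\frac1A-\frac{R_t}t\Big)(s_j-s_{j+1})\ge\frac{h_j-h_{j+1}}{2A}.\tag{23}$$

Suppose that $j\le k'$, that $F_t(z_j^b)\le2$, and that a coordinate of $b$ is visible at $(z_j,h_j)$. By (12) and (14), all $w_{b,l}$ are below $-1$ on the ball of radius $N^{-2}$ about $z_j$. By Lemma 4.3, there is a point $z$ in this ball at which the corresponding derivative of $F_t$ is nonzero and
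$$Au_b(z)\ge F(z)+s-1\ge e_j-4.$$
Since $u_b(z)\le u_b(z_j)+1/2$, we obtain $h'_j\le F_t(z^b_j)+1$. The coordinate is therefore visible for $F_t$ at $(z^b_j,h'_j)$.

By induction in time, no coordinate of $b$ is visible before $j_0$, and $z^b_{j_0}=0$. For $j_0\le j\le j_1$, (23) gives $F_t(z^b_j)\le2$. Hence the sequence $(z^b_j,h'_j)$, $j_0\le j\le j_1$, satisfies (R1) and (R2) for $F_t$ and $R_t$.

**Part 5: the block performs a run.** Fix $j_0\le j<j_1$. Then $e_j\ge2AR_t$. Apply Lemma 4.4 at $z_j$, with $e=e_j+2$ and with $GA$ in place of $A$.

Block $b$ is unchanged. Every other live block of weight below $GA$ has weight at most $A/G$ and scale at most $t$. Thus all terms of (15) other than $Au_b$ are at most $17R_tA/G\le e/2$ at $\bar z$.

Move from $z_j$ the fraction $3A/e\le1$ of the way to $\bar z$. This displacement has length at most $15/G$. By convexity, it brings those other terms down to at most $e-3A/2\le e_j-A$.

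Now replace $z^b_j$ by its nearest point in $\{F_t\le h'_j-1\}$, at distance $\rho'_j$. All $w_{b,l}$ remain negative, so the other terms do not change, and now $Au_b\le e_j-A$. By (18),
$$\rho_j\le\frac2A\Big(\rho'_j+\frac{15}G\Big).$$
Combining this with (R3) and (23), we get
$$\frac\sigma4\|z^b_{j+1}-z^b_j\|\le\Big(\rho'_j+\frac{15}G+\frac{AN^{-\kappa}}2\Big)(h'_j-h'_{j+1})\le(\rho'_j+N^{-\kappa'})(h'_j-h'_{j+1}).$$

The block therefore performs a $(\sigma/4,\kappa',R_t)$-run. By the induction hypothesis,
$$k'-k\ge R_t^{2/3}N^{-2-\kappa'}=\frac{t\,N^{-2-\kappa'}}{4(MR)^{1/3}}.$$
This implies (22). $\square$

### 4.4. Proof of Theorem 4.1

Fix a large $J$, take $N$ large, and put $R=N^J$. Let $F$, defined on $\mathbb R^{n_0}$, be the ramp of Proposition 4.2 for $(\sigma/2,1/2,R)$. Let $O$ be a Haar distributed orthogonal matrix of order $n$, and let $U$ consist of its first $n_0$ columns. Define
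$$f(x)=F(U^Tx)+\frac\mu2\|x\|^2,\qquad\mu=\frac{\sigma^2}{32R}.\tag{24}$$
By (12), this function satisfies (H1) with $L_0=N^{2p+2}$ and $D_0=4N^2/\mu$, and $\Gamma\le3N^2\le L_0D_0^p$. By (11),
$$\|\nabla F\|\ge1/2,\qquad f^*\le f(4R\,Uv)\le-3R.\tag{25}$$

*Information.* Fix the random seed of the method, and stop the method if it requests more than $m$ evaluations. Whenever it evaluates $f$ at $x$, tell it $O^Tx$. At an iterate $x_j$, put $\zeta_j=U^Tx_j$, and also *reveal* each column $i$ of $U$ for which $\partial_iF$ is not identically zero within distance $N^{-2}/2$ of $\zeta_j$. This information determines $f$ near $x_j$, and hence all its derivatives there.

At any moment, the information consists of the restriction of $O^T$ to the span $X$ of the evaluation points and the revealed columns. By invariance of Haar measure, the restriction to $X^\perp$ is conditionally a uniformly distributed isometry onto $(O^TX)^\perp$.

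For each evaluation point outside the current $X$, let $w_l$ be the image under $O^T$ of its normalized component in $X^\perp$. The $w_l$ are orthonormal. Each is conditionally uniform on the unit sphere of a space of dimension at least $n-m-n_0$. Let $\Pi$ be the projection onto the first $n_0$ coordinates. Then
$$\mathbb E\sum_l\|\Pi w_l\|^2\le\frac{mn_0}{n-m-n_0}.$$
Put $\xi=\sigma/(16RN^2\sqrt{n_0})$. If $n\ge Cm$ with $C$ large, Markov's inequality shows that the sum is at most $\xi^2$ with probability at least $1/2$. We work on this event.

For $x\in X$, write $O^Tx=w+w'$, where $w$ lies in the span of the $w_l$ and $w'$ is supported on revealed coordinates. Then $\|(I-\Pi)w\|\le\|x\|$ and $\|\Pi w\|\le\xi\|w\|$. Consequently,
$$\text{every unrevealed coordinate of }U^Tx\text{ has modulus at most }2\xi\|x\|.\tag{26}$$

*Descent.* While $f_j\ge-R$, we have
$$\|x_j\|\le4R/\sigma,\qquad\|g_j\|\ge\tfrac34\|\nabla F(\zeta_j)\|\ge\tfrac14.\tag{27}$$
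Indeed, the first bound gives $\mu\|x_j\|\le\sigma/8$, which implies the second. The second bound and (5), summed over the steps, give the first at the next iterate.

Suppose that $k_1$ is the first index with $f_{k_1}\le-R$. Shorten the last step so that $f_{k_1}=-R$. This preserves (5), by convexity, and the new point lies in $X$. Put $h_j=F(\zeta_j)$. Then $h_{k_1}\le-R$, and (25) and (27) give
$$h_j-h_{j+1}\ge\sigma\big(\|g_j\|-\tfrac18\big)\|d_j\|\ge\frac\sigma2\|\nabla F(\zeta_j)\|\,\|d_j\|.\tag{28}$$

Put $z_0=0$, and let $z_{j+1}-z_j$ be the projection of $\zeta_{j+1}-\zeta_j$ onto the coordinates revealed at $x_0,\dots,x_j$. Each coordinate of $\zeta_j-z_j$ equals a value that this coordinate had at some iterate while it was still unrevealed. By (26) and (27),
$$\|\zeta_j-z_j\|\le N^{-2}/2.$$

Hence $|h_j-F(z_j)|\le1$, and every coordinate revealed at $x_j$ is visible at $(z_j,h_j)$. Convexity also gives $1\le\|\nabla F(\zeta_j)\|(\rho_j+N^{-1/2})$. In view of (28), the pairs $(z_j,h_j)$, stopped when $h_j\le-R$, form a $(\sigma/2,1/2,R)$-run. Proposition 4.2 yields
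$$k_1\ge N^{2J/3-3}.\tag{29}$$

*Choice of parameters.* Given $k$, let $N$ be the least integer with $N^{2J/3-3}>k$. If $x_k$ is produced, then $f_k>-R$, and (25) gives
$$\frac{f_k-f^*}{L_0D_0^{p+1}}\ge N^{-Jp-4p-5}\ge k^{-3p/2-\delta},$$
provided that first $J$ and then $k$ are large enough. Averaging over the seed gives one fixed $U$ for which the conclusion holds with probability at least $1/2$. The class of methods is invariant under rescaling, which gives the result for any $L$ and $D$. $\square$

## 5. Strongly convex problems

Theorem 4.2 of [20] concerns the final, quadratic stage of convergence. Our results determine how long it takes to reach the standard region of that stage.

Let $p=2$, let $f$ be $\mu$-strongly convex, and put $\chi=LD/\mu$. Newton's method converges quadratically from any point with $\|g\|\le\mu^2/L$. For unrestricted second-order methods, the cost of the preceding global stage has exponent $2/7$ in $\chi$ [2, 12]. For Algorithm (A) the exponent is $1/3$.

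**Corollary 5.1.**

1. *Assume (H1) with $p=2$, and let $L,D,\mu$ be known. Replace $D$ by $\min\{D,\gamma/\mu\}$ in (6). Then Algorithm (B) reaches $\|g_k\|\le\mu^2/L$ within $O(\Theta^2(\Theta+\chi^{1/3}))$ iterations and evaluations, where $\Theta=\log(2+\chi+\Gamma L/\mu^2)$.*
2. *Fix $\sigma\in(0,1)$ and $\delta>0$. Let $\chi$ be sufficiently large, and let $n/m$ be sufficiently large in terms of $\sigma,\delta,\chi$. For every method as in Theorem 4.1 that makes at most $m$ evaluations, there is a function with $LD/\mu\le\chi$ such that, with probability at least $1/2$, all iterates with $k\le\chi^{1/3-\delta}$ satisfy $\|g_k\|>\mu^2/L$.*

*Proof.* The error at the start of a phase is at most $\gamma\min\{D,\gamma/\mu\}$. Lemmas 3.1–3.3 therefore remain valid, with
$$V^2=O\Big(1+\chi^{1/3}\min\Big\{\frac{\mu D}\gamma,\frac\gamma{\mu D}\Big\}^{1/3}\Big).$$
Summing over the phases as in Theorem 3.4 proves assertion 1.

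The function (24) has $L_0D_0/\mu\le N^{2J+9}$. Choose the largest $N$ with $N^{2J+9}\le\chi$. For large $J$ and $\chi$, the bound (29) exceeds $\chi^{1/3-\delta}$. Before that index, (27) gives $\|g_k\|\ge1/4>\mu^2/L_0$. $\square$

## 6. Conclusions and future research

On convex problems with a Lipschitz $p$-th derivative, $p\ge2$, the best dimension-free exponent of Algorithm (A) is $3p/2$. This holds for every fixed $\tau$ and $\eta$, provided that derivatives are evaluated only at accepted iterates. The freedom in $B_k$ and $q_k$ thus permits acceleration, but the exponent stays exactly $1/2$ below the unrestricted optimum at every such order.

Three questions remain. Our bounds differ by logarithms and by a factor $k^\delta$, and the exact lower-order behavior is unknown. We have not determined whether the exponent $(3p+1)/2$ is recovered when $\tau$ may tend to zero. Finally, Algorithm (B) was designed for the proof and has not been tested numerically, so a practical version with moderate constants would be of interest.
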